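\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Net}{\mathcal{M}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\merr}{\widehat{\mathrm{err}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{Generalization Bounds for Deep Networks:\\ The Price of Forgetting the Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
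Can we certify that a trained network generalizes without knowing where its training began? Nagarajan and Kolter argued that we cannot, on the evidence of two particular norms. We prove a theorem that covers all measures at once. Take a ReLU network of any fixed depth, with $n$ inputs and width $n\le H\le \exp(n^{1/9})$. Train it on any data that contain Gaussian input noise, with any algorithm that stays close to the standard Gaussian initialization and keeps the outputs of constant size. Then every generalization bound of the usual form that is computed from the trained weights and the training set is vacuous until the sample size reaches $\tilde\Omega(nH)$. At depth two, and at every fixed depth when $H=\Theta(n)$, this is the number of parameters: \emph{without the initialization, no such bound beats the VC dimension by more than logarithmic factors}. Uniform convergence over any initialization-independent class fails in the same range. In contrast, on a mixture of two Gaussians, distance from initialization certifies the network found by SGD from a number of samples that depends on neither $n$ nor $H$.
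\end{abstract}

\section{Introduction}
\label{sec:intro}

Networks with far more parameters than training examples often generalize, and many measures have been proposed to replace the parameter count in explaining this \citep{jiang20}. Following \citet{dziugaite17}, \citet{nk19a} put forward the thesis that a successful measure has to refer to the particular random initialization from which training started. They observed that stochastic gradient descent (SGD) does not travel far, and they showed that two norm-based measures grow with the width even before training. One half of this thesis is now well supported: distance from initialization does yield good bounds in several regimes \citep{arora19,cao19,daniely19,magen23,lei26}. The other half says that the initialization is \emph{necessary}. Ruling out two norms does not establish it. A better norm, or a measure of flatness or noise stability on the training set, might succeed where those two fail.

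Existing negative results do not settle the matter. Lower bounds for norm balls \citep{bartlett17,golowich18,vardi22} treat one measure at a time and use specially constructed networks. \citet{nk19b} and \citet{glasgow23} give tasks on which uniform convergence fails because of the way the learned model depends on the sample, and fixing the initialization does not help there. \citet{bartlett21} and \citet{gastpar24} do treat arbitrary bounds. The former concerns least-norm linear interpolation. The latter shows that no bound is tight for all algorithms and distributions simultaneously, which leaves room for a bound that is tight for SGD on natural tasks.

We prove the necessity half for networks that stay near the standard initialization (Section~\ref{sec:problem}). Our main theorem says that \emph{any} collection of networks that can be reached from a non-negligible fraction of initializations contains a member that misclassifies almost all of a fresh sample of size $\tilde\Omega(nH)$ (Section~\ref{sec:planting}). We deduce that all initialization-independent bounds are vacuous, including those that depend on the training data (Section~\ref{sec:bounds}). Finally, we give a task on which SGD meets our hypotheses and a constant number of samples suffices once the initialization is known (Section~\ref{sec:separation}).

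\section{Notations}
\label{sec:notations}

Our networks have $d\ge2$ layers, with widths $H_0=n$, $H_1=\dots=H_{d-1}=H$ and $H_d=1$. We assume $H\ge \max(n,3)$ and write $L=\log H$. The symbol $W=(W_k,b_k)_{k\le d}$ stands for all weights and biases. With $\phi(t)=\max(t,0)$, let
\[
h^0_W(x)=x,\qquad z_W^k(x)=W_kh_W^{k-1}(x)+b_k,\qquad h^k_W=\phi(z^k_W),\qquad f_W=z^d_W .
\]
The initialization $Z$ has zero biases, and the entries of $Z_k$ are independent $\mathcal N(0,2/H_{k-1})$ variables \citep{he15}. When $H=\Theta(n)$, all variances are $\Theta(1/H)$, as in \citet{nk19a}.

We write $\|W-Z\|_F$ for the Euclidean distance between parameter vectors, $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_2$ for the spectral norm of a matrix. For a distribution $\D$ on $\R^n\times\{\pm1\}$, let $\err_\D(W)=\Pr_\D[yf_W(x)\le0]$. A training algorithm maps a sample $S\sim\D^m$, the initialization $Z$ and an independent seed to a network. All maps and sets given to us are assumed Borel. The notation $\tilde\Omega$ hides powers of $L$.

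\section{Problem Formulation}
\label{sec:problem}

To speak about all measures, we only ask of a measure that it be usable in a valid bound.

\begin{definition}
\label{def:bound}
An \textbf{initialization-independent bound} with confidence $1-\delta$ at sample size $m$ is a function $B(S,W)$ such that, for every distribution $\D'$ supported on $\|x\|\le3\sqrt n$,
\[
\Pr_{S\sim \D'^m}\big[\err_{\D'}(W)\le B(S,W)\text{ for all }W\big]\ge1-\delta .
\]
\end{definition}

The function $B$ may involve norms, margins, Jacobians or Hessians on the training set, and it need not be efficiently computable. It may be designed with full knowledge of the architecture, the law of $Z$, the training algorithm and the task on which it will be evaluated. It is only denied the realized value of $Z$.

We evaluate such bounds on arbitrary tasks with noisy inputs.

\begin{definition}
For $\tau\in(0,1]$, a distribution $\D$ is \textbf{$\tau$-smoothed} if it is the law of $(\bar x+\tau\xi,\,y)$, where $(\bar x,y)$ has any distribution with $\|\bar x\|\le\sqrt n$, and $\xi\sim\mathcal N(0,I_n)$ is independent of it.
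\end{definition}

Our only assumption on training concerns where it ends.

\begin{definition}
For $\rho,\Gamma\ge1$, a network $W$ is \textbf{$(\rho,\Gamma)$-close} to $Z$ if $\|W-Z\|_F\le\rho/\sqrt H$ and $\E_\D|f_W(x)|\le\Gamma$.
\end{definition}

The unit $1/\sqrt H$ is natural here. The initial outputs are of order one, and moving a distance $\rho/\sqrt H$ changes them by $O(\rho)$. Hence $\Gamma=O(\rho)$ comes for free, but we keep $\Gamma$ separate because it can be much smaller.

In Sections~\ref{sec:planting} and~\ref{sec:bounds} we fix $d$, $\tau$ and $\varepsilon\in(0,1/3)$, and $\D$ is any $\tau$-smoothed distribution. The statements hold for a sufficiently small $c>0$ and a sufficiently large $C$, both depending only on $d,\tau,\varepsilon$. We assume the inequality below and define $N$ by
\begin{equation}
\label{eq:regime}
\rho^2\Gamma^2\le\frac{c\,n}{L^8},\qquad\qquad N=\left\lfloor\frac{c\,nH}{\Gamma^4L^{10}}\right\rfloor .
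\end{equation}

\section{Complexity of any class reachable from many initializations}
\label{sec:planting}

Someone who builds an initialization-independent class may discard every network that looks unusual, and may even discard most of the usual ones. Our main theorem shows that this does not help. Proofs for this section and the next are in Appendix~\ref{app:proofs}.

\begin{theorem}
\label{thm:main}
There is a set $\G$ of initializations with $\Pr[Z\in\G]\ge1-C/n$ and the following property. Let $\I\subseteq\G$ have probability at least $1/n$, and for each $Z\in\I$ let $W(Z)$ be any network that is $(\rho,\Gamma)$-close to $Z$. Let $m'\le N$. Then, with probability at least $1-e^{-\varepsilon^2m'/2}$ over $S'\sim\D^{m'}$, one of the networks $W(Z)$, $Z\in\I$, misclassifies at least $(1-\varepsilon)m'$ points of $S'$.
\end{theorem}

The theorem applies even when every $W(Z)$ has very small test error. Its first consequence concerns the effective capacity of \citet[Definition 3.1]{nk19a}, which is a set likely to contain the trained network. Their set may depend on the distribution, the algorithm and the initialization. If we remove only the last of these, its complexity becomes nearly maximal.

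\begin{corollary}
\label{cor:capacity}
Let $m\le N$, and let $\Hc$ be a set of networks that depends on neither $S$ nor $Z$. Suppose that with probability at least $1/2$ the trained network lies in $\Hc$ and is $(\rho,\Gamma)$-close to $Z$. Then, for $x_i$ drawn from $\D$ and independent uniform signs $\sigma_i$,
\[
\E\,\sup_{W\in\Hc}\frac1m\sum_{i=1}^m\sigma_i\sign f_W(x_i)\ \ge\ 1-2\varepsilon-2e^{-\varepsilon^2m/2}.
\]
If the event of probability $1/2$ also includes $\err_\D(W)\le\varepsilon$, then with probability at least $1-e^{-\varepsilon^2m/2}$ the empirical and true errors of some $W\in\Hc$ differ by at least $1-2\varepsilon$.
\end{corollary}

\textbf{On the proof}: We reveal $S'$ one point at a time and keep only those initializations whose network errs on the new point. This works if the surviving set, however unusual it has become, still errs on most new points with probability at least some $p$. The surviving set has probability about $p^{N}$, so we need a property of random networks that fails with probability only $\exp(-\tilde\Omega(nH))$. Ordinary concentration is far too weak for this. An event of probability $e^{-O(H)}$ can already switch off most of a layer on most inputs.

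The property we prove is that a network with moderate spectral norms and outputs makes rare errors inside any prescribed set of inputs of constant probability (Lemma~\ref{lem:key}). Because ReLU has a kink, each unit of the last hidden layer is correlated with a high-frequency cosine of its own preactivation. After we remove a small fraction of the units, such cosines and their products are almost uncorrelated with everything else. We use them to build a nonnegative weight on inputs under which all the remaining units push the output in the wrong direction together. This weight is a variant of the Riesz products used for lacunary Fourier series \citep{zygmund59}. The point-by-point argument resembles the corruption method in communication complexity \citep{razborov92}. The conclusion is similar in spirit to the undetectable backdoors of \citet{goldwasser22}, but needs no computational assumption.

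\section{Why no initialization-independent bound can explain generalization}
\label{sec:bounds}

A data-dependent bound is not restricted to uniform convergence over a fixed class, so Corollary~\ref{cor:capacity} does not apply to it. However, once $S$ is fixed, the networks that it certifies do form a fixed class. Applying Theorem~\ref{thm:main} to that class gives the following.

\begin{theorem}
\label{thm:bounds}
Let $B$ be an initialization-independent bound with confidence $1-\delta$ at sample size $m\le\varepsilon N$. For every training algorithm, the network $W$ trained on $S\sim\D^m$ satisfies
\[
\Pr\big[W\text{ is $(\rho,\Gamma)$-close to }Z\ \text{ and }\ B(S,W)<1-2\varepsilon\big]\ \le\ 2\delta e^{m^2/N}+C/n .
\]
\end{theorem}

For $m\le\sqrt N$ the right side is at most $6\delta+C/n$. Thus every such bound needs a sample size that grows polynomially with the width. Bounds of the usual form, in which the confidence enters through an additive term, need much more.

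\begin{corollary}
\label{cor:usual}
Let $C_0\ge1$, and suppose that for every $\delta$ the function $B(S,W)+C_0\sqrt{\log(1/\delta)/m}$ is an initialization-independent bound with confidence $1-\delta$. If $m\le\varepsilon^2N/(2C_0^2)$, then for every training algorithm
\[
\Pr\big[W\text{ is $(\rho,\Gamma)$-close to }Z\ \text{ and }\ B(S,W)<1-3\varepsilon\big]\ \le\ 2e^{-\varepsilon^2m/(2C_0^2)}+C/n .
\]
\end{corollary}

\textbf{On tightness}: Suppose that $\Gamma=O(1)$. A network with $P$ parameters has VC dimension $O(dP\log P)$ \citep{bartlett19}, so the VC bound is informative for a network with small training error once $m\gg dP\log P$. If $d=2$ or $H=\Theta(n)$, then $P=\Theta(nH)$, and the sample sizes in Corollaries~\ref{cor:capacity} and~\ref{cor:usual} are optimal up to logarithms. For $H=\Theta(n)$ the allowed distance is also optimal up to logarithms. Condition~\eqref{eq:regime} permits $\|W-Z\|_F$ of order $L^{-4}$. Within distance $2$, on the other hand, one can typically set $W_d=0$ and $b_d=1$, and Hoeffding's inequality certifies the error of this constant classifier.

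\textbf{On scope}: Definition~\ref{def:bound} concerns the error of the network itself and asks for validity over all $W$. It does not include bounds for a randomized or compressed substitute of the network. Nor does it include bounds that hold only for the output of one algorithm, such as stability or hold-out bounds. Also, if the initial outputs are negligible compared with the trained ones, as in mean-field scalings, then $\Gamma$ is large and~\eqref{eq:regime} can fail.

\section{A task on which distance from initialization is enough}
\label{sec:separation}

To show that the missing initialization is really the cause of these failures, we now give it back. Let $\mathcal X=\{x:\sqrt n/3\le\|x\|\le3\sqrt n\}$, and let $\merr_S(W)$ be the fraction of $S$ with $yf_W(x)<1$ or $x\notin\mathcal X$. The two results of this section follow by the known linearization method of \citet{allenzhu19} and \citet{cao19}. Appendix~\ref{app:positive} proves them in our normalization.

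\begin{proposition}
\label{prop:distance}
Fix $d$ and $\rho$. For every distribution $\D$, the following holds with probability $1-o(1)$ over $Z$. For all $m$ and $\delta\in(0,1/2)$, with probability $1-\delta$ over $S$, every $W$ with $\|W-Z\|_F\le\rho/\sqrt H$ satisfies
\[
\err_\D(W)\le\merr_S(W)+C_d\,\frac{\rho+\sqrt{\log(1/\delta)}}{\sqrt m}+o(1).
\]
Here $C_d$ depends only on $d$, and the $o(1)$ terms vanish as $H\to\infty$, uniformly in $n\le H$, $\D$, $m$ and $\delta$.
\end{proposition}

Let $\D^\star$ be the $1$-smoothed distribution in which $y$ is a uniform sign and $x=y\mu+\xi$, for a fixed $\mu$ with $\|\mu\|=\sqrt n$. We train all layers by SGD on the hinge loss with learning rate $1/H$, drawing one uniform example from $S$ at each step. After $T$ steps we return the iterate with the smallest $\merr_S$.

\begin{proposition}
\label{prop:sgd}
For all $d$ and $\varepsilon$ there are $T,\rho,\Gamma,n_0$ such that for all $H\ge n\ge n_0$ and all $m$, with probability at least $1-\varepsilon$, the network returned by SGD on $\D^\star$ is $(\rho,\Gamma)$-close to $Z$ and has $\merr_S(W)\le\varepsilon$.
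\end{proposition}

Since $\rho$ and $\Gamma$ are constants here, \eqref{eq:regime} holds for all large $n$ and $n\le H\le\exp(n^{1/9})$. The table gives the sample size needed to certify a small error for \emph{this same trained network}.

\begin{center}
\begin{tabular}{lll}
\hline
Method & Sample size & Source\\
\hline
Distance from initialization & $O(1)$ & Propositions~\ref{prop:distance}, \ref{prop:sgd}\\
Uniform convergence over a class not depending on $Z$ & $\tilde\Omega(nH)$ & Corollary~\ref{cor:capacity}\\
Any $B(S,W)$ with the usual confidence term & $\tilde\Omega(nH)$ & Corollary~\ref{cor:usual}\\
Any $B(S,W)$ at one fixed, high confidence level & $\tilde\Omega(\sqrt{nH})$ & Theorem~\ref{thm:bounds}\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}
\label{sec:conclusions}

The growth with width that \citet{nk19a} found in two norms is shared by every initialization-independent bound, for networks that stay close to the standard initialization. In this regime, forgetting the initialization can cost the whole gap between a constant and the number of parameters. Our results are asymptotic, and their constants are far from practical. Three questions remain. When $d\ge3$ and $H\gg n$, can $nH$ be raised to the full parameter count $H^2$? Can a bound that is valid at only one confidence level succeed between $\sqrt{nH}$ and $nH$ samples? And in scalings where the initial output vanishes, \emph{can the initialization be forgotten at no cost?}

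\appendix

\section{Useful Lemmas}
\label{app:useful}

In the appendices, $C$ denotes a constant that may change from line to line. Choosing $c$ small in~\eqref{eq:regime} forces $n$, $H$ and $N$ to be as large as we like, and gives $\rho\le\sqrt H$. We rely on three standard Gaussian inequalities \citep{blm13,vershynin10}.

\begin{theorem}
\label{thm:gauss}
If $g$ is a standard Gaussian vector and $F$ is $\lambda$-Lipschitz, then $\mathrm{Var}\,F(g)\le\lambda^2$ and $\Pr[F(g)-\E F(g)\ge t]\le e^{-t^2/(2\lambda^2)}$ for $t\ge0$. A standard Gaussian $p\times q$ matrix has spectral norm at most $\sqrt p+\sqrt q+t$ with probability at least $1-2e^{-t^2/2}$.
\end{theorem}

Call $Z$ \emph{tame} if $\|Z_1\|_2\le5\sqrt{H/n}$ and $\|Z_k\|_2\le5$ for $k\ge2$. This has probability at least $1-2de^{-H/2}$. Let $\|W\|_{\rm op}=\max_k\|[W_k,b_k]\|_2\le\|W\|_F$, and put $w(x)=1+\|x\|/\sqrt n$.

\begin{lemma}
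\label{lem:perturb}
Let $Z$ be tame and let $W,W'$ be within distance $1$ of $Z$. For every $k$, the map $z^k_W$ is $C\sqrt{H/n}$-Lipschitz, and
\[
\|z^k_W(x)\|\le C\sqrt H\,w(x),\qquad \|z^k_W(x)-z^k_{W'}(x)\|\le C\sqrt H\,w(x)\,\|W-W'\|_{\rm op}.
\]
Here $C$ depends only on $d$.
\end{lemma}

\begin{proof}
We have $\|W_1\|_2\le6\sqrt{H/n}$, $\|W_k\|_2\le6$ for $k\ge2$, and $\|b_k\|\le1$. The first two claims follow by induction on $k$. So does the third, from
\[
z^k_W-z^k_{W'}=W_k(h^{k-1}_W-h^{k-1}_{W'})+(W_k-W_k')h^{k-1}_{W'}+(b_k-b_k'),
\]
in which the first term vanishes for $k=1$.
\end{proof}

The next lemma replaces an arbitrary training algorithm by a finite list of displacements that does not depend on $Z$.

\begin{lemma}
\label{lem:net}
There is a set $\Net$ of parameter vectors of norm at most $\rho/\sqrt H$, with $\log|\Net|\le C\rho^2HL$, such that the following holds. If $Z$ is tame and $\|W-Z\|_F\le\rho/\sqrt H$, then some $A\in\Net$ satisfies $|f_W(x)-f_{Z+A}(x)|\le w(x)/4$ for all $x$.
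\end{lemma}

\begin{proof}
By Lemma~\ref{lem:perturb}, it suffices to find an $\eta$-net of the ball in the norm $\|\cdot\|_{\rm op}$, with $\eta=1/(4C\sqrt H)$. In each layer of a point of the ball, discard the singular values below $\eta/4$. What remains is a sum of at most $q=\lceil16\rho^2/(H\eta^2)\rceil=O(\rho^2)$ matrices $uv^\top$ with $\|u\|,\|v\|\le1$. Round each $u$ and $v$ to an $\eta/(8q)$-net of its unit ball. This adds an error of at most $\eta/4$, and there are at most $(Cq/\eta)^{(2H+1)qd}$ outcomes. We obtain an $\eta/2$-cover. Replacing each center by a point of the ball that it covers gives $\Net$.
\end{proof}

We can now define the set $\G$ of Theorem~\ref{thm:main}.

\begin{lemma}
\label{lem:good}
With probability at least $1-C/n$, the initialization lies in the set $\G$ of all $Z$ such that:
\begin{enumerate}
\item $Z$ is tame, and at least $2H/3$ entries of $Z_d$ have magnitude at least $0.4/\sqrt H$;
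\item with probability at least $1-\varepsilon/32$ over $\bar x$, the vector $h=h_Z^{d-2}(\bar x+\tau\xi)$ satisfies $\E_\xi\|h-\E_\xi h\|^2\ge4^{1-d}\tau^2H_{d-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each entry of $Z_d$ is large enough with probability more than $3/4$, so the first item follows from Chebyshev's inequality.

For the second, let $x,x'$ be two independent noisy copies of $\bar x$, and put $\Delta_k=\|h_Z^k(x)-h_Z^k(x')\|^2/H_k$. We have $\Delta_0\ge\tau^2$ with probability $1-C/n$. Condition on layer $k-1$, and let $t,t'$ be the preactivations of one unit of layer $k$ on $x,x'$. Then $t-t'\sim\mathcal N(0,2\Delta_{k-1})$. Since $t=\phi(t)-\phi(-t)$ and $(t,t')$ has a symmetric law,
\[
\E(\phi(t)-\phi(t'))^2\ge\tfrac14\E(t-t')^2=\Delta_{k-1}/2,\qquad \E(\phi(t)-\phi(t'))^4\le12\Delta_{k-1}^2 .
\]
By Chebyshev's inequality, $\Delta_k\ge\Delta_{k-1}/4$ with probability $1-C/H$. So $\Delta_{d-2}\ge4^{2-d}\tau^2$ with probability $1-C/n$ overall. By Markov's inequality, for all but a $C/n$ fraction of $Z$ and all but an $\varepsilon/32$ fraction of $\bar x$, this event has probability at least $1/2$ over the two noise vectors. Finally, $\E_\xi\|h-\E_\xi h\|^2$ is half the mean of $H_{d-2}\Delta_{d-2}$ over the noise.
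\end{proof}

\section{Proofs}
\label{app:proofs}

\subsection{Proofs from Section~\ref{sec:planting}}

We first study a single random layer on top of fixed features. Let $\nu$ be the standard Gaussian measure on $\R^n$. We write $\nu[\psi]$ for the integral of $\psi$, and $\|\psi\|_{L^p}$ for its norm in $L^p(\nu)$. For $K\ge1$, call a vector-valued map $v$ on $\R^n$ \emph{$K$-spread} if
\[
v\text{ is $K/\sqrt n$-Lipschitz},\qquad \nu[\|v\|^2]\le K^2,\qquad \sigma^2:=\nu\big[\|v-\nu[v]\|^2\big]\ge K^{-2}.
\]
The following lemma says that a random wave in spread features is nearly orthogonal to any fixed function, with a failure probability exponentially small in $n$.

\begin{lemma}
\label{lem:fourier}
Let $v$ be $K$-spread, $n\ge4K^4$, and $c_1=1/(1000K^4)$. Let $g$ be a standard Gaussian vector. For every complex $\psi\in L^2(\nu)$ and $0<t\le n$,
\[
\Pr_g\Big[\big|\nu[\psi\, e^{i\sqrt t\,g\cdot v}]\big|>e^{-c_1t}\|\psi\|_{L^2}\Big]\le2e^{-c_1n}.
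\]
\end{lemma}

\begin{proof}
Assume $\|\psi\|_{L^2}=1$, and let $X=\nu[\psi e^{i\sqrt t\,g\cdot v}]$. Take $q=\lceil n/t\rceil$, so that $n\le qt\le2n$. Let $Y=\sum_{j\le q}(v(\xi_j)-v(\xi'_j))$, where all $\xi_j,\xi_j'$ are independent with law $\nu$. We expand $|X|^{2q}$, integrate over $g$, and apply Cauchy--Schwarz:
\[
\E_g|X|^{2q}=\E\Big[e^{-t\|Y\|^2/2}\prod_{j\le q}\psi(\xi_j)\overline{\psi(\xi_j')}\Big]\le\big(\E\,e^{-t\|Y\|^2}\big)^{1/2}.
\]
The norm $\|Y\|$ is a $K\sqrt{2q/n}$-Lipschitz function of the $2q$ Gaussian vectors, and $\E\|Y\|^2=2q\sigma^2$. By Theorem~\ref{thm:gauss}, $(\E\|Y\|)^2\ge2q(\sigma^2-K^2/n)\ge1.44\,q\sigma^2$, and then $\Pr[\|Y\|\le\sigma\sqrt q]\le e^{-n/(100K^4)}$. Hence
\[
\E_g|X|^{2q}\le\big(e^{-tq\sigma^2}+e^{-10c_1n}\big)^{1/2}\le2e^{-5c_1n}.
\]
By Markov's inequality, the probability in question is at most $2e^{2qtc_1-5c_1n}\le2e^{-c_1n}$.
\end{proof}

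The central step shows that the output of a random layer is negative on part of any prescribed set.

\begin{lemma}
\label{lem:key}
For every $K\ge1$ there are $c_*,C_*>0$ such that the following holds whenever $\Gamma\ge1$, $n\le H$ and $\Gamma^2L^8\le c_*n$. Fix:
\begin{enumerate}
\item[(i)] a $K$-spread map $v$;
\item[(ii)] a number $|a_0|\le1$ and a vector $a\in\R^H$ with $\|a\|\le K$, at least half of whose entries have magnitude at least $1/(K\sqrt H)$;
\item[(iii)] real functions $\alpha_1,\dots,\alpha_H$ on $\R^n$ with $\sum_j\|\alpha_j\|_{L^2}^2\le KH/L^8$;
\item[(iv)] a set $E\subseteq\R^n$ with $\nu(E)\ge1/K$.
\end{enumerate}
Let $G$ be a standard Gaussian matrix with rows $g_1,\dots,g_H$, and set
\[
z_j=g_j\cdot v+\alpha_j,\qquad F=a_0+\sum_{j=1}^Ha_j\phi(z_j),\qquad \Lambda=\frac{c_*nH}{\Gamma^2L^7},\qquad p=e^{-C_*\Gamma^2L^3}.
\]
Then
\[
\Pr_G\Big[\|G\|_2\le K\sqrt H,\quad\|F\|_{L^1}\le K\Gamma,\quad\nu(E\cap\{F<-2\})<p\Big]\le e^{-\Lambda}.
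\]
\end{lemma}

\begin{proof}
All constants in this proof depend only on $K$. We choose $c_*$ last, so we may take $H$ and $n/(\Gamma^2L^8)$ to be large. Let $\omega^2=6L/c_1$ and $\ell=\lceil C_1\Gamma^2L^2\rceil$, where $C_1$ is fixed in Step 3. Write $\phi_j=\phi(z_j)$ for $j\ge1$, and $\phi_0=1$.

\emph{Step 1: removing correlations between different units.} Consider pairs $(s,l)$ with $s\in\{-1,0,1\}^H$ and $l\in\{0,\dots,H\}$ such that $|s|:=|\supp s|\le2\ell+1$ and $\supp s\setminus\{l\}\ne\emptyset$. Call the pair \emph{resonant} if
\[
\big|\nu[1_E\,\phi_l\,e^{i\omega s\cdot z}]\big|>H^{-3|s|}\|\phi_l\|_{L^2}.
\]
Condition on $g_l$ if $l\ge1$. The vector $\sum_{j\ne l}s_jg_j$ is then Gaussian with covariance $rI$, where $r=|\supp s\setminus\{l\}|\ge|s|/2$. Apply Lemma~\ref{lem:fourier} with $t=\omega^2r\le n$, absorbing all the other factors into $\psi$. Since $e^{-c_1t}\le H^{-3|s|}$, the pair is resonant with conditional probability at most $2e^{-c_1n}$.

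Call a family of pairs \emph{separated} if their supports are disjoint and no member has its index $l$ in the support of another member. Given the rows $g_l$ of all its members, the resonance events of a separated family are independent. There are at most $(H+1)(2H+1)^{2\ell+1}\le e^{c_1n/4}$ pairs. Let $k=\lfloor H/(100\ell)\rfloor$. By a union bound, the probability that some separated family of $k$ pairs is entirely resonant is at most $e^{-c_1nk/2}$.

Suppose that no such family exists, and take a maximal family of resonant pairs with disjoint supports. Join each member to the other member, if any, whose support contains its index $l$. Every subgraph of this graph has at most as many edges as vertices, so the graph is $3$-colorable. Each color class is separated, so the family has fewer than $3k$ members. The union $U$ of their supports therefore has $|U|\le3k(2\ell+1)\le0.09H$. By maximality,
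\begin{equation}
\label{eq:nores}
\text{no pair $(s,l)$ with $\supp s\cap U=\emptyset$ is resonant, even when $l\in U$.}
\end{equation}

\emph{Step 2: each unit is correlated with its own cosine.} Let $I_j=\nu[1_E\,\phi(z_j)\cos(\omega z_j)]$. We show that $I_j\le-c_2\omega^{-2}$ for most $j$, with a constant $c_2>0$.

Let $\chi(z)=\min(\phi(z),\omega^3)\cos(\omega z)$. This function is $2\omega^4$-Lipschitz, and
\begin{equation}
\label{eq:trunc}
|\phi(z)\cos(\omega z)-\chi(z)|\le z^2\omega^{-3}.
\end{equation}
Put $u=v-\nu[v]$ and $K_1=5K^2$. For $|\beta|\le K_1$ define $\Psi(g,\beta)=\nu[1_E\,\chi(\beta+g\cdot u)]$.

We first bound the mean of $\Psi$ over $g$. For fixed $\xi$, the variable $\beta+g\cdot u(\xi)$ has law $\mathcal N(\beta,\|u(\xi)\|^2)$. By Theorem~\ref{thm:gauss}, $\|u(\xi)\|\in[\sigma/2,2\sigma]$ outside a set of $\nu$-measure $e^{-\Omega(n)}$. For such $\xi$, let $\pi$ be the density of this normal law. Three integrations by parts give
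\[
\int_0^\infty z\pi(z)\cos(\omega z)\,dz=-\frac{\pi(0)}{\omega^2}+\frac1{\omega^3}\int_0^\infty(z\pi(z))'''\sin(\omega z)\,dz .
\]
In our range of means and variances, $\pi(0)$ is bounded below and the last integral is bounded. Using~\eqref{eq:trunc}, $|\chi|\le\omega^3$ and $\nu(E)\ge1/K$, we get $\E_g\Psi(g,\beta)\le-2c_2\omega^{-2}$ for all $|\beta|\le K_1$, once $H$ is large.

Next, we bound the fluctuations. The variance inequality in Theorem~\ref{thm:gauss} gives $\|e\cdot u\|_{L^2}\le K/\sqrt n$ for every unit vector $e$. So $\Psi$ is $2\omega^4K/\sqrt n$-Lipschitz in $g$. It is also $2\omega^4$-Lipschitz in $\beta$. Gaussian concentration on a grid of spacing $\omega^{-7}$ gives
\[
\Pr_g\Big[\sup_{|\beta|\le K_1}\big(\Psi(g,\beta)-\E\Psi(\cdot,\beta)\big)>5\omega^{-3}\Big]\le C\omega^7e^{-n/(8K^2\omega^{14})}\le e^{-\Omega(n/L^7)}.
\]
The rows of $G$ are independent. Hence this event occurs for more than $H/20$ rows with probability at most $2^He^{-\Omega(nH/L^7)}=e^{-\Omega(nH/L^7)}$.

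This probability and the one in Step 1 sum to at most $e^{-\Lambda}$. From now on we exclude both events and assume $\|G\|_2\le K\sqrt H$ and $\|F\|_{L^1}\le K\Gamma$. It remains to prove $\nu(E\cap\{F<-2\})\ge p$.

Since $\sum_j\|g_j\cdot v\|_{L^2}^2\le K^4H$, all but $H/20$ units have $\|g_j\cdot v\|_{L^2}\le K_1$. For these units, $\beta_j=g_j\cdot\nu[v]$ satisfies $|\beta_j|\le K_1$. By (iii), all but $H/20$ units have $\|\alpha_j\|_{L^2}\le\omega^{-7}$. For a unit with both properties, \eqref{eq:trunc} and the Lipschitz bound on $\chi$ give $|I_j-\Psi(g_j,\beta_j)|\le C\omega^{-3}$. Thus $I_j\le-c_2\omega^{-2}$ for all but $3H/20$ units. Together with (ii) and $|U|\le0.09H$, this yields a set $J$ of $M\ge H/4$ units, disjoint from $U$, such that
\begin{equation}
\label{eq:goodunits}
|a_j|\ge\frac1{K\sqrt H}\quad\text{and}\quad I_j\le-\frac{c_2}{\omega^2}\qquad\text{for all }j\in J.
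\end{equation}

\emph{Step 3: a weight that aligns the units.} For complex numbers $(\zeta_j)_{j\in J}$ of modulus one, define
\[
Q_r=\binom Mr^{-1/2}\sum_{J'\subseteq J,\,|J'|=r}\ \prod_{j\in J'}\zeta_j,\qquad R=\tfrac12|Q_\ell+Q_{\ell+1}|^2=\sum_s\gamma_s\prod_{j\in J}\zeta_j^{s_j}.
\]
The last sum is over $s\in\{-1,0,1\}^J$ with $|s|\le2\ell+1$. We have $0\le R\le2H^{\ell+1}$. On the torus, $Q_\ell$ and $Q_{\ell+1}$ are orthonormal, so $\gamma_0=1$. As $R\ge0$, it follows that $|\gamma_s|\le1$ for all $s$. The coefficients of $\zeta_j$ and of $\zeta_j^{-1}$ both equal $\lambda/2$, where
\[
\lambda=\binom{M-1}{\ell}\binom M\ell^{-1/2}\binom M{\ell+1}^{-1/2}=\frac{\sqrt{(M-\ell)(\ell+1)}}{M}\ge\sqrt{\frac{\ell}{2M}},
\]
because $\ell\le M/2$. Substitute $\zeta_j=\sign(a_j)e^{i\omega z_j}$, so that $R$ becomes a nonnegative function on $\R^n$.

Write $F+2=\sum_{l=0}^Ha_l'\phi_l$, where $a'_0=a_0+2$ and $a'_l=a_l$ otherwise. By Cauchy--Schwarz, $\sum_l|a'_l|\|\phi_l\|_{L^2}\le C\sqrt H$. Now expand $\nu[1_ER\,(F+2)]$ over $s$ and $l$. There are three kinds of terms.
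\begin{itemize}
\item Those with $s=0$ sum to $\nu[1_E(F+2)]\le K\Gamma+2$.
\item Those with $\supp s=\{l\}$ sum to $\lambda\sum_{j\in J}|a_j|I_j$. By~\eqref{eq:goodunits}, this is at most $-c_2\sqrt{\ell/8}/(K\omega^2)$. We choose $C_1$ so that it is at most $-K\Gamma-4$.
\item By~\eqref{eq:nores}, the others have total magnitude at most $C\sqrt H\sum_{r\ge1}(2H)^rH^{-3r}\le1$.
\end{itemize}
Therefore $\nu[1_ER\,(F+2)]\le-1$. Since $0\le R\le2H^{\ell+1}$, Cauchy--Schwarz gives
\[
1\le2H^{\ell+1}\,\|F+2\|_{L^2}\ \nu(E\cap\{F<-2\})^{1/2}.
\]
As $\|F+2\|_{L^2}\le C\sqrt H$, the measure of $E\cap\{F<-2\}$ is at least $e^{-C\ell L}$. This is at least $p$ for a suitable $C_*$.
\end{proof}

We now return to deep networks. The next lemma says that even a very small set of initializations still errs on most inputs with conditional probability of order $p$. Here $\Lambda$ and $p$ come from Lemma~\ref{lem:key}, for a constant $K=K(d,\tau,\varepsilon)$ determined in the proof. The constant $c$ in~\eqref{eq:regime} is chosen afterwards.

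\begin{lemma}
\label{lem:onemore}
Let $A\in\Net$. Let $\I\subseteq\G$ have probability at least $e^{-\Lambda/2}$, and suppose that $\E_\D|f_{Z+A}|\le2\Gamma$ for all $Z\in\I$. Then the set
\[
\mathcal S=\Big\{(x,y):\ \Pr_Z\big[yf_{Z+A}(x)<-2\ \big|\ Z\in\I\big]<\varepsilon p/32\Big\}
\]
has $\D(\mathcal S)<\varepsilon/4$.
\end{lemma}

\begin{proof}
Suppose that $\D(\mathcal S)\ge\varepsilon/4$. Fix $(\bar x,y)$, and let $b_k$ be the biases of $A$. The function $\xi\mapsto yf_{Z+A}(\bar x+\tau\xi)$ is the function $F$ of Lemma~\ref{lem:key}, if we put $h(\xi)=h^{d-2}_{Z+A}(\bar x+\tau\xi)$ and
\[
v=\sqrt{\tfrac2{H_{d-2}}}\,h,\qquad G=\sqrt{\tfrac{H_{d-2}}2}\,Z_{d-1},\qquad \alpha=A_{d-1}h+b_{d-1},\qquad a=y(Z_d+A_d)^\top,\qquad a_0=yb_d.
\]
Take $E=\{\xi:(\bar x+\tau\xi,y)\in\mathcal S\}$. Call $(Z,\bar x,y)$ \emph{admissible} if (i)--(iv) hold, $\|G\|_2\le K\sqrt H$ and $\|F\|_{L^1}\le K\Gamma$. None of $v,\alpha,a,a_0,E$ depends on $Z_{d-1}$. Conditioning on the other layers, we obtain from Lemma~\ref{lem:key} that for every $(\bar x,y)$,
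\begin{equation}
\label{eq:fail}
\Pr_Z\big[(Z,\bar x,y)\text{ is admissible and }\nu(E\cap\{F<-2\})<p\big]\le e^{-\Lambda}.
\end{equation}

We claim that for a large enough $K$ and every $Z\in\I$, the triple is admissible with probability at least $\varepsilon/16$ over $(\bar x,y)$.
\begin{itemize}
\item Tameness and Lemma~\ref{lem:perturb} give the upper bounds on $G$ and $a$, the Lipschitz and second moment bounds on $v$, and $\sum_j\|\alpha_j\|^2_{L^2}\le C\rho^2\le CH/L^8$.
\item At most $25\rho^2\le H/6$ entries of $A_d$ exceed $0.2/\sqrt H$ in magnitude. So (ii) follows from Lemma~\ref{lem:good}.
\item Passing from $Z$ to $Z+A$ changes $h$ by at most $C\rho\le C\sqrt{cH_{d-2}}$ in $L^2$. By Lemma~\ref{lem:good}, for small $c$, the variance of $v$ is therefore at least $4^{-d}\tau^2$, except with probability $\varepsilon/32$.
\item By Markov's inequality, $\|F\|_{L^1}\le64\Gamma/\varepsilon$, except with probability $\varepsilon/32$.
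\item The mean of $\nu(E)$ is $\D(\mathcal S)\ge\varepsilon/4$. So $\nu(E)\ge\varepsilon/8$ with probability at least $\varepsilon/8$.
\end{itemize}
This proves the claim.

Now draw $Z$ conditioned on $\I$, and draw $(\bar x,y,\xi)$ independently. Conditioning increases~\eqref{eq:fail} to at most $e^{-\Lambda/2}\le\varepsilon/32$. So $\nu(E\cap\{F<-2\})\ge p$ with probability at least $\varepsilon/32$, and
\[
\Pr\big[(x,y)\in\mathcal S\text{ and }yf_{Z+A}(x)<-2\ \big|\ Z\in\I\big]\ge\varepsilon p/32 .
\]
By the definition of $\mathcal S$, the left side is less than $\varepsilon p/32$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assign to each $Z\in\I$ a point of $\Net$ that approximates $W(Z)$ as in Lemma~\ref{lem:net}. Some $A\in\Net$ is assigned to a subset $\I_0$ of probability at least $1/(n|\Net|)$. For $Z\in\I_0$ we have $\E_\D|f_{Z+A}|\le\Gamma+1\le2\Gamma$, and $|f_{W(Z)}(x)-f_{Z+A}(x)|\le1$ whenever $\|x\|\le3\sqrt n$.

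Reveal the points $(x_i,y_i)$ of $S'$ in order. Say that step $i$ \emph{succeeds} if $\|x_i\|\le3\sqrt n$ and
\[
\Pr_Z\big[y_if_{Z+A}(x_i)<-2\ \big|\ Z\in\I_{i-1}\big]\ge\varepsilon p/32 .
\]
In that case let $\I_i=\{Z\in\I_{i-1}:y_if_{Z+A}(x_i)<-2\}$. Otherwise let $\I_i=\I_{i-1}$. For all $i\le N$, condition~\eqref{eq:regime} gives
\[
\log\frac1{\Pr[\I_i]}\le\log n+C\rho^2HL+CN\Gamma^2L^3\le\frac{C\,c\,nH}{\Gamma^2L^7}\le\frac\Lambda2
\]
if $c$ is small enough. So Lemma~\ref{lem:onemore} applies at every step. Given the earlier points, step $i$ fails with probability at most $\varepsilon/4+e^{-n/2}\le\varepsilon/2$. By the Azuma--Hoeffding inequality, at least $(1-\varepsilon)m'$ steps succeed with probability at least $1-e^{-\varepsilon^2m'/2}$. The set $\I_{m'}$ has positive probability, so it contains some $Z$. This $Z$ has $y_if_{W(Z)}(x_i)<-1$ at every successful step.
\end{proof}

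\begin{proof}[Proof of Corollary~\ref{cor:capacity}]
By averaging, we can fix a training set and a seed for which the assumed event has probability at least $1/2$ over $Z$. Let $\I$ be the intersection of this event with $\G$, and let $W(Z)$ be the trained network. The second claim is now immediate from Theorem~\ref{thm:main}.

For the first claim, replace the label in $\D$ by an independent uniform sign $-\sigma$. The distribution is still $\tau$-smoothed, and neither $\G$ nor closeness involves the labels. By Theorem~\ref{thm:main}, the supremum is at least $1-2\varepsilon$ with probability at least $1-e^{-\varepsilon^2m/2}$. It is always at least $-1$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:bounds}}

We compare $\D$ with a finitely supported distribution that produces similar samples. This device is familiar from no-free-lunch arguments and from \citet{bartlett21}.

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
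Let $\mathcal E$ be the event in the statement. Call a training set and a seed \emph{heavy} if, given them, $\mathcal E\cap\{Z\in\G\}$ has probability at least $1/n$ over $Z$. Then $\Pr[\mathcal E]\le\Pr[\text{heavy}]+C/n$.

Draw $S'\sim\D^N$ independently, and let $\D'$ be uniform on the $m+N$ points of $S$ and $S'$. Let $\mathcal V$ be the event that $B(S,W)<\err_{\D'}(W)$ for some $W$. Given a heavy pair, Theorem~\ref{thm:main} shows that with probability at least $1/2$ over $S'$ there is a network with
\[
B(S,W)<1-2\varepsilon\le\frac{(1-\varepsilon)N}{N+m}\le\err_{\D'}(W).
\]
Hence $\Pr[\text{heavy}]\le2\Pr[\mathcal V]$.

To bound $\Pr[\mathcal V]$, draw the $m+N$ points first, and then form $S$ from $m$ distinct random indices. By exchangeability this does not change the law of $(S,\D')$. Since $m+N\le2H^2$ and $L\le n^{1/8}$, all points have norm at most $3\sqrt n$, except with probability $(m+N)e^{-n/2}\le C/n$. Given such points, $S$ is a sample from $\D'^m$ conditioned on no index being repeated. That condition has probability at least $(N/(N+m))^m\ge e^{-m^2/N}$. By Definition~\ref{def:bound}, $\Pr[\mathcal V]\le\delta e^{m^2/N}+C/n$.
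\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:usual}]
For $\delta=e^{-\varepsilon^2m/C_0^2}$, the function $B+\varepsilon$ is a bound with confidence $1-\delta$. Apply Theorem~\ref{thm:bounds} to it and use $m^2/N\le\varepsilon^2m/(2C_0^2)$.
\end{proof}

\section{Bounds independent of $H$ when the initialization is known}
\label{app:positive}

Here $C$ depends only on $d$. We write $\nabla f_W(x)$ for the parameter gradient computed by backpropagation. Its blocks are $\delta^k_W(h_W^{k-1})^\top$ and $\delta_W^k$, where
\[
\delta^d_W=1,\qquad \beta^k_W=W_{k+1}^\top\delta_W^{k+1},\qquad \delta^k_W=D^k_W\beta^k_W,\qquad D^k_W=\mathrm{diag}(1[z^k_W>0]).
\]
If $Z$ is tame, $\|W-Z\|_F\le1$ and $x\in\mathcal X$, then $\|\delta^k_W\|\le C$ and $\|\nabla f_W(x)\|\le C\sqrt H$.

We also use the usual kernel limit \citep{cho09}. Let $\kappa(t)=2\E\phi(X)\phi(X')$ for standard normals with correlation $t$. This function is continuous and strictly increasing on $[-1,1]$, with $\kappa(1)=1$. Chebyshev's inequality, applied layer by layer, gives
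\begin{equation}
\label{eq:kernel}
\frac{\langle h^k_Z(x),h^k_Z(x')\rangle}{H}-\frac{\|x\|\|x'\|}{n}\,\kappa^{\circ k}\Big(\frac{\langle x,x'\rangle}{\|x\|\|x'\|}\Big)\longrightarrow0\qquad(1\le k<d)
\end{equation}
in probability as $H\to\infty$, at a rate that does not depend on $x,x'\in\mathcal X$. Moreover $\E f_Z(x)^2=2\|x\|^2/n$.

\begin{lemma}
\label{lem:linear}
Fix $\rho$. For each $x\in\mathcal X$, with probability $1-o(1)$ over $Z$, all $W$ with $\|W-Z\|_F\le\rho/\sqrt H$ satisfy
\[
\|\nabla f_W(x)-\nabla f_Z(x)\|=o(\sqrt H),\qquad f_W(x)=f_Z(x)+\langle\nabla f_Z(x),W-Z\rangle+o(1).
\]
The rates depend only on $d$ and $\rho$.
\end{lemma}

\begin{proof}
Each estimate below holds with probability $1-o(1)$. By Lemma~\ref{lem:perturb}, $\|z^k_W-z^k_Z\|\le C\rho$. Given the earlier layers, the entries of $z^k_Z$ are independent Gaussians, with variance bounded below by~\eqref{eq:kernel}. So $O(H^{2/3})$ of them have magnitude at most $H^{-1/3}$. At most $C\rho^2H^{2/3}$ of the others can change sign. Thus $D^k_W-D^k_Z$ has $O(H^{2/3})$ nonzero entries.

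Let $\Pi$ be the projection onto $h^k_Z$. By homogeneity, $\langle h^k_Z,\beta^k_Z\rangle=f_Z(x)$, so $\|\Pi\beta^k_Z\|\le L/\sqrt H$. Given $h^k_Z$, the matrix $Z_{k+1}(I-\Pi)$ is independent of $\delta^{k+1}_Z$. So the entries of $(I-\Pi)\beta^k_Z$ are conditionally Gaussian with variance at most $2\|\delta_Z^{k+1}\|^2/H$. Hence $\|\beta^k_Z\|_\infty\le2L/\sqrt H$, and $\|(D^k_W-D^k_Z)\beta^k_Z\|=O(LH^{-1/6})$. Downward induction on
\[
\delta^k_W-\delta^k_Z=D^k_WW_{k+1}^\top(\delta_W^{k+1}-\delta_Z^{k+1})+D^k_W(W_{k+1}-Z_{k+1})^\top\delta_Z^{k+1}+(D^k_W-D^k_Z)\beta^k_Z
\]
now gives $\|\delta^k_W-\delta^k_Z\|=o(1)$, which implies the first claim.

Along the segment from $Z$ to $W$, every preactivation is piecewise polynomial. So backpropagation gives the derivative of the output at all but finitely many points of the segment. Integrating the first claim proves the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:distance}]
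Let $\bar f_W=f_Z+\langle\nabla f_Z,W-Z\rangle$. Let $\mathcal X_Z$ be the set of $x\in\mathcal X$ at which $|f_W-\bar f_W|\le1/4$ for all $W$ in the ball. By Lemma~\ref{lem:linear} and Markov's inequality, with probability $1-o(1)$, $Z$ is tame and $\D(\mathcal X\setminus\mathcal X_Z)=o(1)$. Fix such a $Z$.

Define a loss $\lambda_W(x,y)$ to be $1$ if $x\notin\mathcal X_Z$, and otherwise to be $3/2-2y\bar f_W(x)$ clipped to $[0,1]$. Then
\[
1[yf_W(x)\le0]\le\lambda_W(x,y)\le1[yf_W(x)<1\text{ or }x\notin\mathcal X]+1[x\in\mathcal X\setminus\mathcal X_Z].
\]
The function $\bar f_W$ is affine in $W$, with gradient of norm at most $C\sqrt H$ on $\mathcal X$. By contraction, these losses have Rademacher complexity at most $C\rho/\sqrt m$. For losses in $[0,1]$, with probability $1-\delta/2$, all means exceed the empirical means by at most twice this complexity plus $\sqrt{\log(2/\delta)/(2m)}$ \citep[Theorem 3.3]{mohri18}. Hoeffding's inequality bounds the empirical mean of the last indicator, and the result follows.
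\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
Fix $T$, set $\rho=CT$, and let $n\to\infty$. Put
\[
\kappa_0=\sqrt2\big(\kappa^{\circ(d-1)}(1/\sqrt2)-\kappa^{\circ(d-1)}(-1/\sqrt2)\big)>0 .
\]
Let $V$ be the parameter vector whose only nonzero block is $V_d=(h_Z^{d-1}(\mu)-h_Z^{d-1}(-\mu))^\top/(\kappa_0H)$. For tame $Z$, $\|V\|_F\le C/\sqrt H$. Under $\D^\star$ we have $\|x\|^2/n\to2$ and $y\langle x,\mu\rangle/n\to1$ in probability. So~\eqref{eq:kernel} gives $y\langle\nabla f_Z(x),V\rangle\to1$ in probability.

Each example $(x_t,y_t)$ drawn by SGD has law $\D^\star$ and is independent of $Z$. With probability $1-o(1)$, $Z$ is tame and all $T$ examples lie in $\mathcal X$, satisfy Lemma~\ref{lem:linear}, and have $y_t\langle\nabla f_Z(x_t),V\rangle\ge3/4$. We work on this event.

Write the iterates as $W^{(t)}=Z+A^{(t)}$. Step $t$ adds $y_t\nabla f_{W^{(t)}}(x_t)/H$ if $y_tf_{W^{(t)}}(x_t)<1$, and does nothing otherwise. By induction, all iterates lie within $\rho/\sqrt H$ of $Z$. At a step that makes an update, Lemma~\ref{lem:linear} gives
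\[
y_t\langle\nabla f_{W^{(t)}}(x_t),V\rangle\ge\tfrac12,\qquad y_t\langle\nabla f_{W^{(t)}}(x_t),A^{(t)}\rangle\le2+|f_Z(x_t)| .
\]
If $M$ is the number of updates, then $\langle A^{(T)},V\rangle\ge M/(2H)$ and $H\|A^{(T)}\|_F^2\le\sum_{t<T}(C+2|f_Z(x_t)|)$. Hence $M\le C\big(T+\sum_t|f_Z(x_t)|\big)^{1/2}$ on our event. Since $M\le T$ always, $\E M\le C\sqrt T+o(1)$.

Given $S$, $Z$ and the earlier steps, the probability of an update at step $t$ is the fraction of $S$ with $yf_{W^{(t)}}(x)<1$. The expected fraction of $S$ outside $\mathcal X$ is $o(1)$. So $\E\min_t\merr_S(W^{(t)})\le C/\sqrt T+o(1)$. For large $T$ and $n$, Markov's inequality makes this minimum at most $\varepsilon$ with probability $1-\varepsilon/3$. Finally, Lemma~\ref{lem:perturb} gives $\E_{\D^\star}|f_W|\le\E_{\D^\star}|f_Z|+C\rho$, and $\E_{\D^\star}|f_Z|\le6/\varepsilon$ with probability $1-\varepsilon/3$. We take $\Gamma=6/\varepsilon+C\rho$.
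\end{proof}

\end{document}
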